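# The Fluid Limit of Weakly Coupled Counting Dynamic Programs When Care Cannot Be Denied

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly coupled counting dynamic programs describe large populations of patients who compete for hospital resources. They are solved through a fluid linear program, which is motivated by splitting every patient into $k$ independent parts and letting $k$ grow. Existing convergence guarantees rely on an action, such as denying care, that restores feasibility in every state. We ask what the limit is when no such action exists and the resource constraints must still hold with probability one. We show that the optimal values always converge, at rate $1/\sqrt{k}$, to the value of a linear program with additional constraints. This limit can lie below the fluid bound, and even below its worst-case counterpart, because integrality does not disappear as $k$ grows. Comparing the limit with a threshold is polynomially equivalent to deciding Presburger arithmetic, already for one resource and patients with two states. It therefore requires doubly exponential time, whereas the original dynamic program is solvable in exponential time. The value of $k$ at which convergence sets in is triply exponential in the worst case. We also give a compact exact formulation that covers admission control without eviction, and we show that spare capacity restores polynomial convergence bounds.

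**Keywords:** Weakly Coupled Counting Dynamic Programs, Fluid Limit, Hard Constraints, Presburger Arithmetic.

## 1 Introduction

Many hospital decisions are commitments. A ventilated patient may not be removed to make room for another, and an emergency may not be turned away. A planner who faces such rules has to keep enough capacity for every way in which the patients might evolve.

D'Aeth et al. (2021) model a national health system as a weakly coupled counting dynamic program (DP). To make it tractable, they split each patient into $k$ independent parts, which gives a *$k$-counting DP*. As $k\to\infty$ the transitions become deterministic, and the resulting problem is a linear program (LP). They prove that this fluid LP bounds the optimal reward from above, and they construct near-optimal policies that may slightly exceed the capacities. Their notion of feasibility asks for a feasible action in every state, and their case study allows care to be denied. They also discuss rules that withdraw this option, such as admitting every COVID patient or guaranteeing a maximum waiting time.

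In this paper, we ask what the optimal values of the $k$-counting DPs converge to once that option is gone. Our contributions are the following.

(i) We identify the limit for arbitrary linear resource constraints and prove convergence at rate $1/\sqrt k$. We need no resource-free action, strict feasibility or non-degeneracy. The constant in the rate is at most triply exponential in the size of the instance, and this is attained.

(ii) We show that comparing the limit with a threshold is polynomially equivalent to deciding Presburger arithmetic. The fluid limit is thus harder than the DP that it approximates, without any complexity-theoretic assumption.

(iii) We identify two well-behaved cases. If every state has a least demanding action, the limit is the value of an explicit LP of polynomial size. If there is spare capacity in the worst case, the limit is the value of a robust LP and is approached with polynomial constants.

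Relaxations of weakly coupled DPs were developed by Hawkins (2003), Adelman and Mersereau (2008) and Bertsimas and Mišić (2016). Over a finite horizon, Brown and Smith (2020) prove a gap of order $1/\sqrt k$ for selection problems, and Brown and Zhang (2023) and Gast et al. (2024) treat several actions and resources. Faster rates hold under further assumptions (Zhang and Frazier, 2021; Yan et al., 2024). These results concern bandit budgets or models with a resource-free action, so no state is a dead end. Goldsztajn and Avrachenkov (2024) allow general linear constraints under the average reward criterion, but they start from a control that is feasible in every state. Fu et al. (2026) allow general constraints over a finite horizon and prove concentration for a class of given policies. Their asymptotically optimal policy is built for the setting of Brown and Zhang (2023). To our knowledge, the limit in the presence of dead ends has not been determined before.

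On the complexity side, restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). Steering an arbitrarily large population by a common signal is EXPTIME-complete (Bertrand et al., 2019; Gimbert et al., 2024), but those models have no resource constraints. Quantified systems of linear integer inequalities with a fixed number of alternations lie in the polynomial hierarchy (Chistikov and Haase, 2017). In our problem, by contrast, earlier decisions determine the ranges of the uncertain quantities.

We use several classical ideas. Safe states are defined by the recursion of Bertsekas and Rhodes (1971). Our rounding step adapts a lemma of Khovanskii (1992) on finitely generated semigroups. Splitting a state into a multiple of a reference state and a remainder also appears in Goldsztajn and Avrachenkov (2024). The short formulas for large numbers are those of Fischer and Rabin (1974).

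Section 2 introduces the model, and Section 3 determines its fluid limit. Section 4 studies the complexity of the limit, Section 5 treats the two well-behaved cases, and Section 6 discusses extensions. The proofs are in the appendix.

**Notation.** We write $\exp_2(x)=2^{2^x}$ and $\exp_3(x)=2^{\exp_2(x)}$. The norm $\|\cdot\|$ is the 1-norm.

## 2 Counting Dynamic Programs with Commitments

### 2.1 Weakly Coupled $k$-Counting Dynamic Programs

There are $n_j$ patients in group $j\in\mathcal J$, and $N=\sum_j n_j$. Let $\mathcal S$ be the disjoint union of the groups' state spaces. In period $t=1,\dots,T$, each state $s$ has a non-empty set $\mathcal A_t(s)$ of admissible actions, and $\mathcal E_t$ is the set of admissible pairs $e=(s,a)$. A pair $e$ earns $r_t(e)$, consumes $c_{tl}(e)$ units of resource $l\in\mathcal L$, and leads to state $s'$ of the same group with probability $p_t(s'|e)$. The capacities are $b_{tl}$, and group $j$ has initial distribution $q_j$. All data are rational and are listed for each period. We denote their encoding length by $m$.

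In the $k$-counting DP, every patient consists of $k$ independent parts of weight $1/k$. We count parts, so a state is a vector $\sigma\in\mathbb N_0^{\mathcal S}$. An action is a vector $\alpha\in\mathbb N_0^{\mathcal E_t}$ with $M\alpha=\sigma$, where $(M\alpha)(s)=\sum_a\alpha(s,a)$. It earns $r_t^\top\alpha/k$ and is subject to the resource constraints $C_t\alpha\le kb_t$, where $C_t=(c_{tl}(e))_{l,e}$. The case $k=1$ is the original problem. Increasing $k$ is the same as scaling patients and capacities together.

It is convenient to treat the initial draw as a period $0$. It has $\mathcal E_0=\mathcal J$, $p_0(\cdot|j)=q_j$, the forced action $\alpha_0=kn$, and no rewards or constraints.

Let $P_t$ be the matrix with columns $p_t(\cdot|e)$, and let $\mathcal Q_t$ be the set of column-stochastic matrices that vanish wherever $P_t$ does. Let $\mathrm{Succ}_t(\alpha)$ be the set of states that follow $\alpha$ with positive probability. Since the parts move independently,

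$$
\mathrm{Succ}_t(\alpha+\alpha')=\mathrm{Succ}_t(\alpha)+\mathrm{Succ}_t(\alpha'),\qquad \operatorname{conv}\mathrm{Succ}_t(\alpha)=\{Q\alpha:Q\in\mathcal Q_t\}.\tag{1}
$$

With $\pi_0=n$, the fluid LP of D'Aeth et al. (2021) reads

$$
\theta^{\rm LP}=\max\Big\{\sum_{t=1}^T r_t^\top\pi_t\;:\;M\pi_t=P_{t-1}\pi_{t-1},\ \ C_t\pi_t\le b_t,\ \ \pi_t\ge0\quad\forall t\ge 1\Big\}.\tag{2}
$$

### 2.2 Safe Policies

With commitments, some states have no feasible action, and a policy must avoid them. We therefore require feasibility only in the states that can occur.

**Definition 1 (Safe Policy).** *A policy is* safe *if it satisfies all resource constraints with probability one. We denote by $\mathcal K$ the set of all $k\ge1$ for which the $k$-counting DP has a safe policy, and by $\theta_k$ the largest expected total reward of such a policy.*

**Definition 2 (Safe Action).** *An action $\alpha$ is* $k$-safe *in period $t$ if $C_t\alpha\le kb_t$ and, for $t<T$, every state in $\mathrm{Succ}_t(\alpha)$ has a $k$-safe action in period $t+1$.*

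A policy is safe exactly when it almost surely uses $k$-safe actions. By (1) and backward induction, the sum of a $k$-safe and a $k'$-safe action is $(k+k')$-safe. In particular, $\mathcal K$ is closed under addition, and $\mathcal K=\mathbb N$ if the original problem has a safe policy.

**Example 1 (No Eviction).** *There are two patients, two beds in week 1 and one bed in week 2. An admission in week 1 earns a reward of 1. With probability $1/2$, the admitted patient must keep a bed in week 2. The fluid LP admits both patients, so $\theta^{\rm LP}=2$. Since all admitted parts may stay, however, $\theta_k=1$ for every $k$.*

This suggests protecting the fluid LP against all transitions $Q\in\mathcal Q_t$. That is not enough.

**Example 2 (Parity).** *There are three groups of one patient each. In week 1 we admit $x\le k$ parts of the first patient and earn $x/k$. Each of them stays with probability $1/2$, and $y$ is the number that stay. In week 2 we select $h$ parts of the second patient and $h'$ parts of the third, subject to the linear constraints $h=h'$ and $y=h+h'$. A divisible system answers every $y$ with $h=h'=y/2$ and earns 1. In the $k$-counting DP, any $x\ge1$ may produce $y=1$. Hence $\theta_k=0$ for every $k$.*

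## 3 The Fluid Limit

The limit combines two views of uncertainty. Rewards are collected along the mean trajectory, while feasibility is checked in integers and against every outcome.

**Definition 3 (Safe Plan).** *A feasible solution $\pi$ of (2) is a* safe plan *if there is a $k\ge1$ such that $k\pi_t$ is integral and $k$-safe for all $t=0,\dots,T$. We denote by $\theta^\infty$ the supremum of the objective of (2) over all safe plans.*

**Theorem 1 (Fluid Limit).** *Assume that $\mathcal K\neq\emptyset$.*

*(i) There are rational polytopes $\mathcal X_1,\dots,\mathcal X_T$ such that $\theta^\infty$ is the optimal value of (2) with the additional constraints $\pi_t\in\mathcal X_t$. They do not depend on the rewards, and they depend on the probabilities only through their supports.*

*(ii) There is a constant $\gamma\le\exp_3(m^{O(1)})$ such that*

$$
\theta^\infty-\frac{\gamma}{\sqrt k}\;\le\;\theta_k\;\le\;\theta^\infty\qquad\forall k\in\mathcal K.
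$$

The exponent $1/2$ cannot be improved, even when care can be denied. If two patients each need the only bed with probability $1/2$, then $\theta_k=\mathbb E[\min\{\mathrm{Bin}(2k,1/2),k\}]/k=1-\Theta(1/\sqrt k)$.

The usual proofs of such bounds follow the LP and repair violations by denying care. Here no repair is available, and the safe actions may lie in a proper subspace and a proper sublattice. We show instead that the safe actions that can occur fill out their lattice at sufficient depth inside the cone they generate. Our policy reoptimizes in every period while staying at a depth of order $\sqrt k$. This depth is retained, up to a constant factor, whenever every transition occurs at least half as often as expected.

Under the feasibility notion of D'Aeth et al. (2021), the limit is the fluid LP.

**Corollary 1 (Complete Recourse).** *Suppose that for $k=1$, every state with $n_j$ patients in each group $j$ has an action that satisfies the resource constraints, in every period. Then $\theta^\infty=\theta^{\rm LP}$.*

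## 4 Computational Complexity

Presburger arithmetic is the first-order theory of $(\mathbb N_0,0,1,+,\le)$. It is decidable, but there is a $\kappa>0$ such that every decision procedure needs $\exp_2(\kappa\ell)$ steps on some sentence of length $\ell$, for all large $\ell$ (Fischer and Rabin, 1974). The fluid limit has the same complexity, even on very simple instances.

**Definition 4 (Elementary Instance).** *An instance is* elementary *if it has the following properties.*

- *There is one resource, and all consumptions and rewards are 0 or 1.*
- *Every group consists of one patient with two states and two actions.*
- *All probabilities lie in $\{0,1/2,1\}$.*
- *$\mathcal K=\mathbb N$ and $\theta^{\rm LP}=1$.*

**Theorem 2 (Complexity of the Limit).**

*(i) Given an instance and a rational $\vartheta$, one can construct in polynomial time a Presburger sentence that is true if and only if $\theta^\infty>\vartheta$.*

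*(ii) Given a Presburger sentence, one can construct in polynomial time an elementary instance with $\theta^\infty=1$ if the sentence is true and $\theta^\infty=0$ if it is false.*

The reduction lets the planner play the existential quantifiers and random discharges play the universal ones. The obstacle is that resource constraints only express conjunctions. Example 2 supplies the disjunctions. If the constraint $y=2h$ is relaxed to $0\le y-2h\le g$, then safety means exactly that $x=0$ or $g\ge1$, however large $x$ is.

**Corollary 2.** *There is a $\kappa>0$ such that every algorithm that approximates $\theta^\infty$ with error less than $1/2$ needs $\exp_2(m^\kappa)$ steps on infinitely many elementary instances. In contrast, $\theta_k$ can be computed exactly in time $2^{(m+\log k)^{O(1)}}$.*

The same construction shows that the constant $\gamma$ in Theorem 1 must be triply exponential.

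**Theorem 3 (Delayed Convergence).** *For every $\ell\ge2$ there is an elementary instance of size $\ell^{O(1)}$ with $\theta^\infty=1$ and $\theta_k=0$ for all $k<\exp_3(\ell)$.*

## 5 Well-Behaved Cases

### 5.1 Fallback Actions

For $t\le\tau$, let $\rho_t^{\tau l}(e)$ be the amount of resource $l$ that a patient in pair $e$ in period $t$ may unavoidably need in period $\tau$:

$$
\rho_\tau^{\tau l}(e)=c_{\tau l}(e),\qquad \rho_t^{\tau l}(e)=\max_{s':\,p_t(s'|e)>0}\ \min_{a\in\mathcal A_{t+1}(s')}\rho_{t+1}^{\tau l}(s',a)\quad(t<\tau).
$$

These numbers define the *reservation constraints*

$$
\sum_{e\in\mathcal E_t}\rho_t^{\tau l}(e)\,\pi_t(e)\le b_{\tau l}\qquad\forall l\in\mathcal L,\ \ \tau=1,\dots,T,\ \ t=0,\dots,\tau.\tag{3}
$$

We call $a\in\mathcal A_t(s)$ a *fallback action* if it minimizes $\rho_t^{\tau l}(s,\cdot)$ for all $\tau\ge t$ and all $l$ simultaneously.

**Proposition 1.** *Every safe plan satisfies (3). If every state has a fallback action in every period and $\mathcal K\ne\emptyset$, then $\mathcal K=\mathbb N$ and $\theta^\infty$ is the optimal value of (2) with the additional constraints (3).*

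This covers admission control without eviction. There, consumptions are non-negative, patients inside the hospital have a single admissible action, and patients outside can be kept outside without using resources.

### 5.2 Spare Capacity

We call a real vector $\pi\ge0$ *$b$-robust* in period $t$ if $C_t\pi\le b_t$ and, for $t<T$ and every $Q\in\mathcal Q_t$, some $\pi'$ with $M\pi'=Q\pi$ is $b$-robust in period $t+1$. By backward induction, it suffices to check the vertices of $\mathcal Q_t$, and the pairs $(b,\pi)$ with this property form a polyhedral cone.

Let $\theta^{\rm R}$ be the optimal value of (2) when all $\pi_t$ must be $b$-robust. By (1) and convexity, $\alpha/k$ is $b$-robust whenever $\alpha$ is $k$-safe. Thus

$$
\theta^\infty\le\theta^{\rm R}\le\theta^{\rm LP}.
$$

The first inequality is strict in Example 2, and the second is strict in Example 1. Below, $\bar c$ and $\bar r$ are the largest absolute consumption and reward, and $E=\max_t|\mathcal E_t|$.

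**Theorem 4 (Spare Capacity).** *Assume that $n$ is $(b-\delta\mathbf 1)$-robust in period 0 for some $\delta>0$, and let*

$$
\eta_k=T\Big(\frac Ek+\big(\sqrt{|\mathcal S|}+2\sqrt{\ln k}\big)\sqrt{\frac Nk}\Big).
$$

*Then $\theta^\infty=\theta^{\rm R}$. Moreover, every $k$ with $\bar c\,\eta_k\le\delta$ belongs to $\mathcal K$ and satisfies*

$$
\theta^{\rm R}-\theta_k\le\bar r\,T\Big(\frac{2N\bar c\,\eta_k}{\delta}+\eta_k+\frac{2NT}{k^2}\Big).
$$

## 6 Extensions

**Sensitivity Analysis.** The polytopes of Theorem 1 remain valid when the objective is reweighted, or when the probabilities are re-estimated with the same supports. Capacities behave differently. By Theorem 4, relaxing the constraints of Example 2 by any $\delta>0$ raises $\theta^\infty$ from 0 to 1, while $\theta^{\rm LP}$ does not move. The shadow prices of (2) can therefore miss the value of capacity entirely.

**Chance Constraints.** Our results concern constraints that hold with probability one, and the hard instances use both rare events and the absence of spare capacity. We leave open how the limit and its complexity change when violations are allowed with a small probability that depends on $k$.

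## Appendix: Proofs

We use the following form of quantifier elimination (Oppen, 1978; Ferrante and Rackoff, 1979; see Habermehl and Kuske, 2022, for explicit bounds).

**Fact 1.** *Every Presburger formula of length $\ell$ is equivalent to a Boolean combination of linear inequalities and congruences. In absolute value, the coefficients and moduli are at most $\exp_2(\ell^{O(1)})$, and the constant terms are at most $\exp_3(\ell^{O(1)})$.*

The least common multiple of the moduli is then also at most $\exp_3(\ell^{O(1)})$.

We call an integer *controlled* if its absolute value is at most $\exp_3(m^{O(1)})$, and a rational controlled if its numerator and denominator are. Determinants of polynomial order with controlled entries are controlled. We use three standard consequences (Schrijver, 1986, Chapters 10, 16 and 17).

- Polyhedra of polynomial dimension with controlled data have controlled facets, vertices and basic dual solutions.
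- The non-negative integer points of such a polyhedron form a finite union of *linear sets* $a+\sum_i\mathbb N_0g_i$ with controlled bases $a$ and periods $g_i$.
- A system of polynomially many linear equations, with controlled data and a controlled number of unknowns, has a controlled integer solution if it has any.

Until the end of the proof of Theorem 1, $O(\cdot)$ hides only controlled factors, and we assume that $\mathcal K\ne\emptyset$.

Let $R_t$ consist of $0$ and all pairs $w=(k,\alpha)$ such that some safe policy of the $k$-counting DP uses $\alpha$ in period $t$ with positive probability. We let $M$, $P_t$ and $Q\in\mathcal Q_t$ act as the identity on the coordinate $k$, and we let $r_t$ ignore it. Then $R_0=\{k(1,n):k\in\mathcal K\cup\{0\}\}$ and

$$
R_{t+1}=\{(k,\alpha):\ \alpha\text{ is $k$-safe and }M\alpha\in\mathrm{Succ}_t(\alpha')\text{ for some }(k,\alpha')\in R_t\}.\tag{4}
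$$

By (1), each $R_t$ is closed under addition. Let $D_t$ be the closed convex cone and $\Lambda_t$ the lattice generated by $R_t$. The proof of Theorem 1 rests on four lemmas.

**Lemma 1.** *The cone $D_t$ and the lattice $\Lambda_t$ are generated by a finite set of controlled integer vectors. There is a controlled $h_t\in D_t\cap\Lambda_t$ with $(h_t+D_t)\cap\Lambda_t\subseteq R_t$.*

**Proof of Lemma 1.** The relation $\sigma\in\mathrm{Succ}_t(\alpha)$ says that there are integers $z(e,s')\ge0$, vanishing where $p_t(s'|e)=0$, with marginals $\alpha$ and $\sigma$. Multiplication by a constant written in binary is expressed by repeated doubling. Definition 2 refers to the next period only once, so "$\alpha$ is $k$-safe" is a Presburger formula in $(k,\alpha)$ of length $m^{O(1)}$. By (4), so is membership in $R_t$.

Apply Fact 1, and split into residue classes modulo the least common multiple of the moduli. This shows that $R_t$ is a finite union of linear sets with controlled bases and periods.

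Let $g_1,\dots,g_p$ be the distinct vectors among these bases and periods. Their number is controlled. For each $i$ there is a controlled $a_i$ with $a_i+\mathbb N_0g_i\subseteq R_t$: take $0$ if $g_i$ is a base, and a corresponding base otherwise. Hence $g_i\in D_t\cap\Lambda_t$, and the $g_i$ generate both $D_t$ and $\Lambda_t$. Closure under addition gives

$$
\sum_ia_i+\sum_i\mathbb N_0g_i\subseteq R_t .
$$

Each of the finitely many points of $\Lambda_t$ in $\sum_i[0,1)g_i$ is an integer combination of the $g_i$ with coefficients at least $-\nu$, for a controlled $\nu\in\mathbb N$. Write $w\in D_t\cap\Lambda_t$ as $\sum_i\lambda_ig_i$ with $\lambda\ge0$, and separate the integer and fractional parts of $\lambda$. This gives $w+\nu\sum_ig_i\in\sum_i\mathbb N_0g_i$. We may therefore take $h_t=\sum_i(a_i+\nu g_i)$. □

A *trajectory* is a sequence with $w_0=(1,n)$, $w_t\in D_t$ and $Mw_{t+1}=P_tw_t$. It is *interior* if every $w_t$ lies in the relative interior of $D_t$. All $(k,\alpha)\in D_t$ satisfy $\alpha\ge0$, $\|\alpha\|=Nk$ and $C_t\alpha\le kb_t$. The trajectories thus form a rational polytope, and each of them gives a feasible solution of (2).

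**Lemma 2.** *There is a controlled interior trajectory $v$. The polytope of trajectories is the closure of the set of safe plans, where $\pi_t$ is identified with $(1,\pi_t)$.*

**Proof of Lemma 2.** For any safe policy, the vectors $\mathbb E[(k,\tilde\alpha_t)]/k$ form a trajectory. For each $t$, choose finitely many non-zero elements of $R_t$ with the same linear span as $R_t$. For each chosen element, take a safe policy that uses it with positive probability, and average all the resulting trajectories. The $t$-th component of the average is a strictly positive combination of a spanning set plus an element of $D_t$. It therefore lies in the relative interior of $D_t$.

Since an interior trajectory exists, the interior trajectories form the relative interior of the polytope (Rockafellar, 1970, Corollary 6.5.1). The barycenter of a maximal affinely independent set of vertices is then a controlled interior trajectory.

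The rational interior trajectories are dense in the polytope. A suitably large and divisible multiple of such a trajectory lies in $(h_t+D_t)\cap\Lambda_t\subseteq R_t$ for all $t$, so it is a safe plan.

Conversely, let $\pi$ be a safe plan. We show by induction that a positive multiple of $(1,\pi_t)$ lies in $R_t$. This is clear for $t=0$. Given the claim for $t$, every sufficiently divisible $k$ has three properties: $(k,k\pi_t)\in R_t$, the action $k\pi_{t+1}$ is $k$-safe, and all $k\pi_t(e)p_t(s'|e)$ are integers. The last one gives $kM\pi_{t+1}=kP_t\pi_t\in\mathrm{Succ}_t(k\pi_t)$, and (4) completes the step. □

For $t\ge1$, let $B_t=MD_t$, which is a polyhedral cone. Every successor of an element of $R_t$ lies in $MR_{t+1}$. By (1), linearity and closedness,

$$
QD_t\subseteq B_{t+1}\qquad\forall Q\in\mathcal Q_t,\ t<T.\tag{5}
$$

For $z\in B_t$, let $F_t(z)$ be the maximum of $\sum_{\tau\ge t}r_\tau^\top w_\tau$ subject to $w_\tau\in D_\tau$, $Mw_t=z$ and $Mw_{\tau+1}=P_\tau w_\tau$. Set $F_{T+1}=0$. This LP is bounded, and it is feasible by (5). By duality, $F_t$ is a minimum of controlled linear functions on $B_t$. It is thus positively homogeneous and Lipschitz with a controlled constant.

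We say that an action $w$ has *depth* $d$ if $w-dv_t\in D_t$, and that a state $z$ has depth $d$ if $z-dMv_t\in B_t$.

**Lemma 3.** *There is a controlled $d^\star\ge1$ with the following property. If $t\ge1$ and $z\in MR_t$ has depth $d\ge d^\star$, then some $w\in R_t$ of depth $d/2$ satisfies $Mw=z$ and*

$$
r_t^\top w+F_{t+1}(P_tw)\ge F_t(z)-O(d).
$$

**Proof of Lemma 3.** Let $w'$ be the first component of an optimal solution for $F_t(z-dMv_t)$. Set $\bar w=w'+dv_t$, so that $M\bar w=z$. Choose any $w^0\in R_t$ with $Mw^0=z$. Then $\bar w-w^0$ lies in the rational subspace $\operatorname{span}(\Lambda_t)\cap\ker M$. By Cramer's rule, this subspace has a basis of controlled vectors from $\Lambda_t$. Rounding the coordinates of $\bar w-w^0$ in this basis gives a $w\in\Lambda_t$ with $Mw=z$ and $\|w-\bar w\|=O(1)$.

Each facet inequality of $D_t$ has a positive controlled slack at $v_t$. For $d$ above a controlled threshold $d^\star$, we therefore have

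$$
u:=\tfrac d2v_t+(w-\bar w)-h_t\in D_t .
$$

Since $w=w'+\frac d2v_t+u+h_t$, the action $w$ has depth $d/2$, and it lies in $R_t$ by Lemma 1. Finally, $\|w-w'\|=O(d)$ and $r_t^\top w'+F_{t+1}(P_tw')=F_t(z-dMv_t)$. The inequality now follows from the Lipschitz continuity of $F_t$ and $F_{t+1}$. □

**Lemma 4.** *If $t<T$ and $w=(k,\alpha)\in R_t$ has depth $d>0$, then the next state $\tilde z$ has depth $d/2$ with probability at least $1-O(1/d)$.*

**Proof of Lemma 4.** Let column $e$ of $\tilde Q$ be the empirical distribution of the next states of the parts in pair $e$, or $p_t(\cdot|e)$ if $\alpha(e)=0$. Then $\tilde Q\in\mathcal Q_t$ and $\tilde z=\tilde Qw$.

Suppose that $\alpha(e)>0$. Coordinate $e$ is non-negative and not identically zero on $D_t$, so $v_t(e)>0$. The depth of $w$ gives $\alpha(e)\ge dv_t(e)$. For $p_t(s'|e)>0$, Chebyshev's inequality yields

$$
\mathbb P\big[\tilde Q(s',e)<p_t(s'|e)/2\big]\le\frac{4}{p_t(s'|e)\,d\,v_t(e)} .
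$$

Hence $\tilde Q\ge P_t/2$ with probability at least $1-O(1/d)$. In that case $Q'=2\tilde Q-P_t$ belongs to $\mathcal Q_t$. Since $P_tv_t=Mv_{t+1}$,

$$
\tilde z-\tfrac d2Mv_{t+1}=\tilde Q(w-dv_t)+\tfrac d2Q'v_t ,
$$

and the right-hand side lies in $B_{t+1}$ by (5). □

**Proof of Theorem 1.** Part (i) follows from Lemmas 1 and 2 with $\mathcal X_t=\{\pi:(1,\pi)\in D_t\}$, because $R_t$ involves neither the rewards nor the values of the positive probabilities. In particular, $\theta^\infty=F_1(P_0v_0)$. The normalized expected actions of a safe policy form a trajectory with the same reward, so $\theta_k\le\theta^\infty$.

For the lower bound, fix $k\in\mathcal K$ and let $d_t=\sqrt k/4^t$. If $d_T<d^\star$, the trivial bound $\theta^\infty-\theta_k\le2\bar rNT$ suffices. Assume therefore that $d_T\ge d^\star$.

The initial action $\tilde w_0=kv_0$ has depth $d_0$. In period $t$, use the action of Lemma 3 if the state $\tilde z_t$ has depth $2d_t$, and any $k$-safe action otherwise. This policy is safe. By Lemmas 3 and 4, all states have the required depth with probability at least $1-O(1/\sqrt k)$. Telescoping gives

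$$
k\theta^\infty-\mathbb E\sum_{t=1}^Tr_t^\top\tilde w_t=\sum_{t=0}^{T-1}\mathbb E\big[F_{t+1}(P_t\tilde w_t)-F_{t+1}(\tilde z_{t+1})\big]+\sum_{t=1}^T\mathbb E\big[F_t(\tilde z_t)-r_t^\top\tilde w_t-F_{t+1}(P_t\tilde w_t)\big].
$$

Given $\tilde w_t$, each state count is a sum of independent indicators, so its variance is at most its mean. By the Cauchy–Schwarz inequality,

$$
\mathbb E\big[\|\tilde z_{t+1}-P_t\tilde w_t\|\ \big|\ \tilde w_t\big]\le\sqrt{|\mathcal S|Nk}.\tag{6}
$$

The first sum is therefore $O(\sqrt k)$. Each bracket in the second sum is at most $O(\sqrt k)$ when Lemma 3 is used. Otherwise it is at most $2\bar rNTk$, and this happens with probability $O(1/\sqrt k)$. Dividing by $k$ proves part (ii). □

**Proof of Corollary 1.** A state with $kn_j$ parts in each group $j$ is a sum of $k$ states with $n_j$ parts in each group. Adding their feasible actions gives an action with $C_t\alpha\le kb_t$. By backward induction, every action that satisfies the resource constraints in such a state is $k$-safe. Thus all rational feasible solutions of (2) are safe plans. □

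For Theorems 2 and 3, we call a formula over $\mathbb N_0$ *guarded* if it is built from linear inequalities, with coefficients and constants in unary, by $\wedge$, $\vee$, $\exists x$ and $\forall x\le y$, where $y$ is a variable. The ranges of these quantifiers are never empty. After renaming variables, they can therefore be moved to the front.

**Lemma 5.** *From a guarded sentence $\varphi$ in prenex form, one can construct in polynomial time an elementary instance with two properties. If $\varphi$ is true, then $\theta_k=1$ for all large $k$. If $\theta_k>0$, then $\varphi$ is true with all existential witnesses at most $k$.*

**Proof of Lemma 5.** *Registers.* Each group has one patient with states $0$ and $1$, and it starts in state $0$. The number of its parts in state $1$ serves as a register with values in $\{0,\dots,k\}$. Each period executes one of three instructions. Groups that are not involved keep their states and consume nothing.

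- **choose $x$.** The parts of group $x$ have actions $0$ and $1$, and action $a$ leads to state $a$. The planner thus sets $x$ freely.
- **thin $x$.** Each part of group $x$ in state $1$ moves to state $0$ with probability $1/2$. Every value in $\{0,\dots,x\}$ then has positive probability.
- **assert $\sum_{i\in I}x_i\le\sum_{i\in I'}x_i$**, for disjoint $I$ and $I'$. No state changes. Parts of groups in $I$ use one unit of the resource in state $1$, and parts of groups in $I'$ use one unit in state $0$. The capacity is $|I'|$. The resource constraint $\sum_Ix_i+\sum_{I'}(k-x_i)\le k|I'|$ is then the asserted inequality.

Only assertions consume the resource. By choosing copies of registers and asserting equality, we can assert any homogeneous linear inequality with unary coefficients. Always choosing $0$ passes all assertions, so $\mathcal K=\mathbb N$.

*Gates.* For registers $w$ and $g$, let $\mathrm{Gate}(w,g)$ be the following program with fresh registers $y$ and $h$:

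$$
\text{choose }y;\quad\text{assert }y=w;\quad\text{thin }y;\quad\text{choose }h;\quad\text{assert }0\le y-2h\le g .
$$

If $w=0$ or $g\ge1$, the choice $h=\lfloor y/2\rfloor$ passes. If $w\ge1$ and $g=0$, the outcome $y=1$ fails. The gate can thus be passed with probability one if and only if $w=0$ or $g\ge1$.

*The program.* We begin with

$$
\text{choose }x_0;\quad\text{choose }u;\quad\mathrm{Gate}(x_0,u);\quad\text{thin }u .
$$

The only reward is earned by action $1$ in the first period, so the total reward is $x_0/k$.

Next we process the quantifiers of $\varphi$ in order. For $\exists x_i$ we choose $x_i$. For $\forall x_i\le x_j$ we choose $x_i$, assert $x_i=x_j$ and thin $x_i$.

Finally, let $\psi$ be the quantifier-free part of $\varphi$. For every subformula $\chi$ of $\psi$, we choose $f_\chi$ and $\bar f_\chi$ and assert $f_\chi+\bar f_\chi=u$. We then append the following instructions.

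- For $\chi=\chi_1\wedge\chi_2$, assert $f_\chi\le f_{\chi_1}$ and $f_\chi\le f_{\chi_2}$.
- For $\chi=\chi_1\vee\chi_2$, assert $f_\chi\le f_{\chi_1}+f_{\chi_2}$.
- For an atom $\chi$ of the form $a^\top x\ge c$, choose $w_\chi$, run $\mathrm{Gate}(w_\chi,\bar f_\chi)$ and assert $a^\top x+w_\chi\ge cu$.
- Assert $f_\psi=u$.

In the fluid LP, take $x_0=1$ and $u=0$. In the first gate, $y=1$ is thinned to $1/2$, and $h=1/4$ passes. Setting all later registers to zero shows that $\theta^{\rm LP}=1$. The instance is therefore elementary.

*Correctness.* Suppose that $\theta_k>0$. Under an optimal policy, $x_0\ge1$ has positive probability, and the first gate then forces $u\ge1$. So there is a history of positive probability in which $u=1$ after thinning. From there, every choice of the universal variables within their bounds has positive probability, and the policy answers with values at most $k$.

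On each such continuation, all $f_\chi$ are $0$ or $1$. If $f_\chi=1$ for an atom, its gate forces $w_\chi=0$, so the atom is true. By induction on subformulas, $f_\chi=1$ implies $\chi$. Hence $\psi$ holds, and the policy supplies witnesses for $\varphi$.

Conversely, suppose that $\varphi$ is true, and fix witness functions. Choose $x_0=k$ and $u=1$. If $u$ is thinned to $0$, choose $0$ from then on. Otherwise, follow the witness functions, set $f_\chi$ to the truth value of $\chi$, and set $w_\chi=\max\{0,c-a^\top x\}$. The universal quantifiers are bounded, so only finitely many values occur after $u$ is thinned, and they do not depend on $k$. For all large $k$, this policy is safe and earns 1. □

Let $H_\ell=\exp_2(\ell)$ and $\lambda_\ell=\operatorname{lcm}(1,\dots,H_\ell)$. For $H\ge7$ we have $2^H\le\operatorname{lcm}(1,\dots,H)\le H^H$, where the lower bound is due to Nair (1982). Since $H_{\ell+1}=H_\ell^2$, it follows for $\ell\ge2$ that

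$$
\lambda_\ell\ge\exp_3(\ell)\qquad\text{and}\qquad\lambda_{\ell+1}\ge(\lambda_\ell+1)\exp_3(\ell).\tag{7}
$$

The next lemma checks that the construction of Fischer and Rabin (1974) can be carried out with guarded formulas.

**Lemma 6.** *One can construct in time $\ell^{O(1)}$ a guarded formula $\mathrm{Lcm}_\ell(x)$ that holds exactly for $x=\lambda_\ell$.*

**Proof of Lemma 6.** We first build $\mathrm{Mult}_\ell(d,y,z)$, which expresses that $d<H_\ell$ and $z=dy$. For $\ell=0$, take $(d=0\wedge z=0)\vee(d=1\wedge z=y)$.

A number $d$ is below $H_\ell^2$ if and only if $d=d_1d_2+d_3+d_4$ with all $d_i<H_\ell$. For necessity, take $d_1=d_2=\lfloor\sqrt d\rfloor$. Thus $\mathrm{Mult}_{\ell+1}(d,y,z)$ holds if and only if there are $d_1,\dots,d_4$ and $u_1,\dots,u_5$ such that $d=u_1+d_3+d_4$, $z=u_3+u_4+u_5$, and $\mathrm{Mult}_\ell$ holds for the five triples

$$
(d_1,d_2,u_1),\quad(d_2,y,u_2),\quad(d_1,u_2,u_3),\quad(d_3,y,u_4),\quad(d_4,y,u_5).
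$$

Call these triples $\xi_0,\dots,\xi_4$. The last condition is equivalent to

$$
\forall i\le4\ \exists\xi\ \Big[\mathrm{Mult}_\ell(\xi)\wedge\bigvee_{j=0}^4(i=j\wedge\xi=\xi_j)\Big],
$$

where the bound $4$ is held in an existential variable. This contains $\mathrm{Mult}_\ell$ only once, so the length stays polynomial.

The number $H_\ell$ is defined by $\nu_0=2$ and $\mathrm{Mult}_\ell(\nu_i,\nu_i,\nu_{i+1})$ for $i<\ell$. With the $\nu_i$ quantified existentially, $\mathrm{Lcm}_\ell(x)$ is the conjunction of these conditions with $x\ge1$ and

$$
\forall d\le\nu_\ell\ \big[d=0\vee\exists y\ \mathrm{Mult}_{\ell+1}(d,y,x)\big],
$$

$$
\forall x'\le x\ \big[x'=0\vee x'=x\vee\exists d,y,z\ \big(d\le\nu_\ell\wedge\mathrm{Mult}_{\ell+1}(d,y,z)\wedge z<x'<z+d\big)\big].
$$

The first line says that $x$ is a common multiple of $1,\dots,H_\ell$. The second says that no smaller positive number is. □

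**Proof of Theorem 2.** (i) By Definition 3, $\theta^\infty>\vartheta$ if and only if there are $k\ge1$ and $k$-safe actions $\alpha_0=kn,\alpha_1,\dots,\alpha_T$ with $M\alpha_t=P_{t-1}\alpha_{t-1}$ and $\sum_tr_t^\top\alpha_t>\vartheta k$. As in the proof of Lemma 1, this can be written as a Presburger sentence in polynomial time.

(ii) Write the given sentence $\varphi$ as $\mathsf Q_1x_1\cdots\mathsf Q_px_p\,\psi$. The negation of an integer inequality is again an inequality, so we may assume that $\psi$ has no negations.

Consider the subformula that follows $\mathsf Q_ix_i$, and fix $x_1,\dots,x_{i-1}\le X$. By Fact 1, its truth value is periodic in $x_i$ beyond $(X+1)\exp_3(|\varphi|^{O(1)})$, with a period of at most $\exp_3(|\varphi|^{O(1)})$. For a suitable $\ell=|\varphi|^{O(1)}$, every truth value that it takes is therefore taken at some $x_i\le(X+1)\exp_3(\ell)$.

By (7) and backward induction on $i$, restricting each $x_i$ to $x_i\le\lambda_{\ell+i}$ does not change the truth of $\varphi$. Hence $\varphi$ is equivalent to the guarded sentence

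$$
\exists y_1\cdots\exists y_p\Big[\bigwedge_{i=1}^p\mathrm{Lcm}_{\ell+i}(y_i)\ \wedge\ \mathsf Q_1x_1\le y_1\cdots\mathsf Q_px_p\le y_p\ \psi\Big].
$$

Apply Lemma 5 to its prenex form. Since $\theta^\infty=\lim_k\theta_k$ by Theorem 1, the claim follows. □

**Proof of Corollary 2.** An approximation with error below $1/2$ distinguishes the two cases of Theorem 2(ii), so the lower bound of Fischer and Rabin (1974) applies. The $k$-counting DP has at most $(kN+1)^{m^{O(1)}}$ states, actions and transition outcomes. Backward induction solves it with numbers of $kNm^{O(1)}$ bits. □

**Proof of Theorem 3.** Apply Lemma 5 to the prenex form of the true sentence $\exists x\,\mathrm{Lcm}_\ell(x)$. Then $\theta^\infty=1$, while $\theta_k>0$ requires $k\ge\lambda_\ell\ge\exp_3(\ell)$. □

**Proof of Proposition 1.** We show by backward induction that if $\alpha$ is $k$-safe in period $t$, then $\alpha/k$ satisfies the constraints (3) with index $t$. We also show that the converse holds when fallback actions exist. The case $\tau=t$ is the resource constraint itself, which settles $t=T$.

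Let $\alpha$ be $k$-safe, and fix $l$ and $\tau>t$. Send all parts in each pair $e$ to a state that attains the maximum in $\rho_t^{\tau l}(e)$. This successor has a $k$-safe action $\alpha'$, and

$$
\sum_e\rho_t^{\tau l}(e)\alpha(e)\le\sum_{e'}\rho_{t+1}^{\tau l}(e')\alpha'(e')\le kb_{\tau l}.
$$

Conversely, let $\alpha/k$ satisfy the constraints with index $t$. In any successor, let $\alpha'$ assign a fallback action to every part. For all $l$ and $\tau>t$,

$$
\sum_{e'}\rho_{t+1}^{\tau l}(e')\alpha'(e')\le\sum_e\rho_t^{\tau l}(e)\alpha(e)\le kb_{\tau l}.
$$

So $\alpha'$ is $k$-safe by induction, and hence $\alpha$ is $k$-safe.

With fallback actions, the safe plans are therefore exactly the rational solutions of (2) and (3). The constraints with $t=0$ do not involve $k$, so $\mathcal K\neq\emptyset$ implies $\mathcal K=\mathbb N$. □

**Proof of Theorem 4.** Write $\eta=\eta_k$, and let $\varepsilon=\bar c\eta/\delta\le1$. Following $Q=P_t$ in the definition of robustness gives a solution of (2) that is $(b-\delta\mathbf 1)$-robust in all periods. Mix it, with weight $\varepsilon$, with an optimal solution for $\theta^{\rm R}$. The resulting $\pi$ is $(b-\bar c\eta\mathbf 1)$-robust in all periods, and its reward is at least $\theta^{\rm R}-2\varepsilon\bar rNT$.

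Given an integer state $\sigma$ and a real action $\bar\pi$, rescale $\bar\pi$ in each state to match $\sigma$, using any admissible action in states where $\bar\pi$ vanishes. Then round by largest remainders, as in D'Aeth et al. (2021). This gives an integer $\alpha$ with $M\alpha=\sigma$ and

$$
\|\alpha/k-\bar\pi\|\le\|\sigma/k-M\bar\pi\|+E/k.\tag{8}
$$

We claim that $\alpha$ is $k$-safe in period $t$ whenever

$$
\|\alpha/k-\bar\pi\|\le\eta-(T-t)E/k
$$

for some $(b-\bar c\eta\mathbf 1)$-robust $\bar\pi$. The resource constraints hold because the distance is at most $\eta$. Any successor of $\alpha$ equals $Q\alpha$ for some $Q\in\mathcal Q_t$, and $Q$ does not increase the 1-norm. Apply (8) to a robust action for the state $Q\bar\pi$. The claim then follows by backward induction. For $t=0$, it shows that $k\in\mathcal K$.

Let $\zeta=(\sqrt{|\mathcal S|}+2\sqrt{\ln k})\sqrt{N/k}$. Changing the transition of one part changes $\|\tilde\sigma_t-P_{t-1}\tilde\alpha_{t-1}\|$ by at most 2. By (6) and McDiarmid's inequality, this norm exceeds $k\zeta$ with probability at most $k^{-2}$.

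As long as no such deviation has occurred, use the rounding (8) of $\pi_t$. Then

$$
\|\tilde\alpha_t/k-\pi_t\|\le t(\zeta+E/k)\le\eta-(T-t)E/k,
$$

so the action is $k$-safe. After a deviation, use any $k$-safe actions.

Without a deviation, the reward is at least $\theta^{\rm R}-2\varepsilon\bar rNT-\bar rT\eta$. A deviation has probability at most $T/k^2$, and the reward is always at least $\theta^{\rm R}-2\bar rNT$. This proves the bound. Letting $k\to\infty$ in $\theta_k\le\theta^\infty\le\theta^{\rm R}$ gives $\theta^\infty=\theta^{\rm R}$. □
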